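# Mortal Bandits with Better Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

In the mortal multi-armed bandit problem, arms with random payoffs appear and expire, and an algorithm learns about them from clicks. We ask what happens to the optimal reward when every arm is made better. The reward can fall, because poor arms that improve become harder to recognize. We determine exactly how far. For every payoff distribution, every expected lifetime and every improvement, the optimum keeps at least a fraction

$$\kappa=\min_{\gamma>0}\,(1-e^{-\gamma})\Big(1+\frac{e^{-\gamma}}{\gamma}\Big)\approx 0.8599$$

of its value, and no larger constant is valid. A single algorithm attains this fraction without knowing the improvement, even when an adversary inserts clicks at will.

We also find the exact threshold at which a loss becomes possible. Finally, we show that the same sharp constant governs the Gittins index of a Bernoulli arm and the value of the classical discounted $k$-armed Bernoulli bandit.

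## 1 Introduction

An ad broker who is paid per click must keep trying new ads, because the ads it knows keep expiring. Chakrabarti, Kumar, Radlinski and Upfal [7] modeled this as the *mortal multi-armed bandit* problem. Each ad is an arm whose click probability, or payoff, is drawn from a known distribution $F$, and whose lifetime is geometric with mean $L$. They distinguish the *state-aware* case, where one pull reveals the payoff, from the *state-oblivious* case, where a pull reveals only whether there was a click.

Suppose that the advertisers improve their ads, so that some click probabilities rise and none fall. A state-aware broker cannot lose. A state-oblivious broker can, even if it knows about the change and responds optimally. Let a fraction $15/L$ of the ads have payoff $0.6$ and the rest have payoff $0$. The broker earns at least $0.54$ per step. Now raise the worthless ads to payoff $0.4$. For large $L$, no algorithm earns even $0.51$.

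For a broker who does not know about the change, the damage can be total. An optimal algorithm for the original ads keeps any ad whose first display is clicked. If the worthless ads improve only slightly, this algorithm spends almost all of its time on them.

In this paper we ask how much an improvement can cost. The question also bears on the assumption that $F$ is known, since it asks whether a pessimistic estimate of $F$ is safe to use.

We first show that the optimum can shrink by a factor arbitrarily close to $\kappa$, a loss of about 14% (Theorem 2). Starting from an optimal reward $v<1$, a loss is possible exactly when $(L-1)v>1$ (Theorem 3). Our main result is an algorithm, CAPPED, that is given only $F$ and $L$ and earns at least $\kappa$ times the original optimum under every improvement (Theorem 5). In the worst case, therefore, knowing the improvement is worth nothing. We then turn to finitely many arms. The constant $\kappa$ is again sharp for discounted bandits with arbitrary independent priors (Theorem 9), and a constant fraction survives in every finite pool of mortal arms (Theorem 10).

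## 2 Modeling improvement

Each arm has an unobserved payoff $\mu\in[0,1]$, drawn independently from $F$. We write $X$ for a random variable with distribution $F$. Given $\mu$, successive pulls of the arm return independent Bernoulli($\mu$) rewards $R_1,R_2,\dots$. A reward of 1 is a *click*, and $S_n=R_1+\dots+R_n$.

Fix $p\in(0,1)$, and let $L=1/p$ and $\beta=1-p$. Under *timed death*, each arm dies with probability $p$ after every step. Under *budgeted death*, it dies with probability $p$ after each of its own pulls. Deaths are observed when they occur and not before.¹ In either model, let $\ell$ be the number of the first pull after which the arm's death coin kills it. Then $\ell$ is geometric with mean $L$. Coins tossed while the arm is idle are treated as separate randomness.

Until Section 6 we assume, as in the analysis of [7], that an untried arm is always available. Let $V(F)$ be the best long-run expected reward per step of any algorithm. We call $F'$ an *improvement* of $F$, and write $F'\succeq F$, if $F'(x)\le F(x)$ for all $x$. Equivalently, the payoffs can be coupled so that $X'\ge X$.

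A *rule* is a possibly randomized stopping time $\tau\in\{1,2,\dots,\infty\}$ for the rewards of one arm. It pulls the arm $T=\min(\tau,\ell)$ times. Put

$$N_\tau(\mu)=E_\mu[T]=\sum_{n\ge0}\beta^n\Pr\nolimits_\mu(\tau>n)\in[1,L].$$

The *surplus* of the arm at *price* $v$ is $S_T-vT$. By Wald's equation, its expectation is $(\mu-v)N_\tau(\mu)$. The best expected surplus is

$$G_F(v)=\sup_\tau E\big[(X-v)N_\tau(X)\big].\tag{1}$$

This function is continuous and strictly decreasing, and $G_F(0)\ge0\ge G_F(1)$.

A *deadline rule* is given by a sequence $1\le d_0\le d_1\le\cdots$ of integers, possibly infinite, with $d_j\to\infty$. It drops the arm at the first time $\tau_d=n$ at which $n=d_{S_n}$. In other words, click number $j+1$ must arrive by pull $d_j$. Note that $n\le d_{S_n}$ for all $n\le\tau_d$. We write $N_d$ for $N_{\tau_d}$.

The following facts are standard, and we include the proof for completeness.

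**Lemma 1.** *(a) For each $v$, the supremum in (1) is attained by a deadline rule.*

*(b) Run any algorithm for $t$ steps, fix an arm, and condition on all randomness except that arm's payoff, rewards and $\ell$. The expected surplus from the arm is at most $G_F(v)^+$.*

*(c) $V(F)$ is the root of $G_F$. Equivalently, $V(F)=\max_\tau E[XN_\tau(X)]/E[N_\tau(X)]$.*

*Proof.* (a) The posterior mean $\eta_n(s)$ after $s$ clicks in $n\ge1$ pulls is nondecreasing in $s$. (If $F$ is supported on $\{0,1\}$, take $\eta_n(s)=\mathbf 1\{s\ge1\}$.) The value of continuing is the unique bounded solution of

$$C_n(s)=\eta_n(s)-v+\beta\big[\eta_n(s)C_{n+1}(s+1)^++(1-\eta_n(s))C_{n+1}(s)^+\big].$$

The right side is a contraction that preserves monotonicity in $s$, so $C_n$ is nondecreasing. It is therefore optimal to stop at the first $n\ge1$ with $S_n\le s_n$, for some thresholds $-1\le s_n\le n$. This is the deadline rule $d_j=\inf\{n\ge1:s_n\ge j\}$.

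(b) Let $\tau$ be the number of pulls the arm would receive if $\ell$ were infinite. Under the conditioning, $\tau$ is either identically zero or a rule, and the arm receives $\min(\tau,\ell)$ pulls.

(c) Let $v$ be the root, and number the arms in order of first pull. Summing (b) over the first $t$ arms shows that no algorithm earns more than $vt$ in expectation in $t$ steps. Applying an optimal rule to one new arm after another earns $v$ per step, by the renewal reward theorem. $\square$

By (c), $V(F)$ is the same in both death models. It equals the Gittins index of a Bernoulli arm with prior $F$ and discount factor $\beta$, so all our statements about $V$ apply to that index.

## 3 Related work

The model is due to Chakrabarti et al. [7]. They solve the state-aware case and give threshold algorithms for the state-oblivious case. Their state-aware optimum $\max_\mu\Gamma(\mu)$ is the root of $E[X-v]+(L-1)E[(X-v)^+]=0$, which is clearly monotone under improvement. The reduction in Lemma 1 belongs to the theory of Gittins indices [10, 18] and of bandits with infinitely many arms [1, 2].

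The closest work concerns monotonicity of Bayesian bandits in the prior. Berry and Fristedt [3, 4] prove monotonicity for Bernoulli arms when one prior is *strongly to the right* of the other, meaning that dominance persists after every sequence of observations. Yu [20] and Krishnamurthy [14] treat the likelihood ratio order, and Yu also treats relative log-concavity. Clayton and Berry [8] and Yu [19] compare Dirichlet process priors of equal weight. These arguments use orders that survive Bayesian updating, which ordinary stochastic dominance does not. We claim no priority for the bare fact that monotonicity can fail. We know of no earlier bound on the size of the failure.

Similar questions arise in other areas. Hart and Reny [11] show that a seller's optimal revenue can fall when the buyer's values rise, and Rubinstein and Weinberg [17] bound such losses by a constant factor. Exact monotonicity of the optimum is the standing assumption in recent work on learning to solve stochastic optimization problems [12]. An adversary who may only make helpful changes is the *monotone adversary* of semi-random models [5, 9]. For bandits with arbitrary corruptions [16], the guarantees weaken as the number of corruptions grows. Ours do not depend on the number of inserted clicks.

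The proof of Lemma 7 uses Lindley's recursion [15]. The form of its induction hypothesis was suggested by Burke's output theorem for queues [6].

## 4 Upper bound on the reward after improvement

In this section we show how large the loss can be and when it can occur. The examples have a few good arms and many poor ones:

$$F_b=(1-q)\delta_b+q\delta_a,\qquad 0\le b<a<1.$$

Clearly $F_b\succeq F_0$. Let $r(b)=\sup_\tau N_\tau(a)/N_\tau(b)\in[1,L]$. By Lemma 1(c),

$$V(F_b)=\frac{(1-q)\,b+q\,r(b)\,a}{(1-q)+q\,r(b)},\tag{2}$$

which is increasing in $r(b)$. The *first-click rule* keeps an arm until it dies if its first pull is a click, and drops it otherwise. It shows that $r(0)\ge r_0:=1+a(L-1)$.

**Theorem 2.** *For every $\epsilon>0$ there are $L$ and two-point distributions $F'\succeq F$ such that $V(F')<(\kappa+\epsilon)V(F)$.*

*Proof.* Let $b>0$, and write $\mathrm{kl}$ for the binary relative entropy. The standard change of measure inequality [13, Lemma 1] says that

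$$N_\tau(b)\,\mathrm{kl}(b,a)\ge \mathrm{kl}\big(\Pr\nolimits_b(\mathcal E),\Pr\nolimits_a(\mathcal E)\big)$$

for every event $\mathcal E$ determined by the run of the rule. Take $\mathcal E=\{\ell\le\tau\}$. Its probability is $\sum_{n\ge1}p\beta^{n-1}\Pr_\mu(\tau\ge n)=N_\tau(\mu)/L$. Since $\mathrm{kl}(x,y)\ge x\ln(x/y)+y-x$, the ratio $r=N_\tau(a)/N_\tau(b)$ satisfies

$$r-1-\ln r\le L\,\mathrm{kl}(b,a).$$

Hence $r(b)\le(1+o(1))L\,\mathrm{kl}(b,a)$ as $L\to\infty$.

Set $q=w/L$ for a constant $w>0$. From (2) and $r_0\ge aL$,

$$V(F_0)\ge\frac{a^2w}{1+aw},\qquad \limsup_{L\to\infty}V(F_b)\le\frac{b+aw\,\mathrm{kl}(b,a)}{1+w\,\mathrm{kl}(b,a)}.\tag{3}$$

Fix $\gamma>0$ and let $z=e^{-\gamma}$. Choose $b=az$, and choose $w$ so that $1/(aw)=\gamma-1+z$. The first bound becomes $V(F_0)/a\ge1/(\gamma+z)$. As $a\to0$, we have $\mathrm{kl}(az,a)/a\to1-z-\gamma z$. So the second bound, divided by $a$, tends to

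$$\frac{z(\gamma-1+z)+(1-z-\gamma z)}{(\gamma-1+z)+(1-z-\gamma z)}=\frac{1-z}{\gamma}.$$

The ratio of the two bounds thus tends to $(1-z)(1+z/\gamma)$. Now take the minimizing $\gamma$, which is about $0.77$. $\square$

The example in the introduction is (3) with $a=0.6$, $b=0.4$ and $w=15$. The two bounds are then $0.54$ and approximately $0.5098$.

Long lifetimes are needed for the extreme loss in this proof, but not for some loss to occur.

**Theorem 3.** *(a) If $(L-1)V(F)\le1$, then $V(F')\ge V(F)$ for every $F'\succeq F$.*

*(b) If $v<1$ and $(L-1)v>1$, then there are $F'\succeq F$ with $V(F')<V(F)=v$.*

*Proof.* (a) Let $v=V(F)$, and let $d$ be an optimal deadline rule at price $v$. The event $\{\tau_d>n\}$ is increasing in $R_1,\dots,R_n$, and $R_i$ can be pivotal for it only if $\tau_d\ge i$. By Russo's formula,

$$0\le\frac{\partial}{\partial\mu}\Pr\nolimits_\mu(\tau_d>n)\le\sum_{i=1}^n\Pr\nolimits_\mu(\tau_d\ge i).$$

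Multiplying by $\beta^n$ and summing gives $0\le N_d'\le\frac{\beta}{1-\beta}N_d=(L-1)N_d$. The derivative of $(\mu-v)N_d(\mu)$ is therefore at least $(1-v(L-1))N_d\ge0$. Hence $G_{F'}(v)\ge G_F(v)=0$.

(b) Fix $a\in(v,1)$, and write $r=r(b)$. For a finite binary string $\omega$, let $P_\mu(\omega)$ be its probability under payoff $\mu$. Let $\pi(\omega)$ be the probability that $\tau>|\omega|$ when the rewards begin with $\omega$. Then

$$N_\tau(a)-rN_\tau(b)=\sum_\omega\beta^{|\omega|}\pi(\omega)\big(P_a(\omega)-rP_b(\omega)\big),$$

and the supremum of the left side over all rules is $0$. We split the sum into three parts.

- The empty string contributes $1-r$.
- The strings beginning with 0 contribute $\beta\pi(0)\big[(1-a)N_{\tau'}(a)-r(1-b)N_{\tau'}(b)\big]$, where $\tau'$ is the continuation rule. This is at most $0$.
- Each string beginning with 1 contributes at most $\beta^{|\omega|}\big(P_a(\omega)-\min\{P_a(\omega),rP_b(\omega)\}\big)$. The terms $\beta^{|\omega|}P_a(\omega)$ sum to $a(L-1)$.

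Keeping the subtracted minimum only for the strings $10\cdots0$, we obtain

$$r\le r_0-\sum_{n\ge1}\beta^n\min\big\{a(1-a)^{n-1},\ rb(1-b)^{n-1}\big\}.$$

In particular $r(0)=r_0$. As $b\to0$, the sum is $rb(L-1-o(1))$, because $r\le L$. Since $L-1>1/v$, it follows that $r(b)<r_0(1-b/v)$ for small $b>0$.

Choose $q$ so that $q(a-v)r_0=(1-q)v$. Then $V(F_0)=v$ by (2). For small $b>0$ we have $q(a-v)r(b)<(1-q)(v-b)$, which says that $V(F_b)<v$. $\square$

**Corollary 4.** *$V$ is monotone under all improvements if and only if $L\le2$. Equivalently, the Bernoulli Gittins index respects stochastic dominance of priors if and only if the discount factor is at most $1/2$.*

The proof also shows that the first-click rule is optimal for $F_0$. This rule is the algorithm STOCHASTIC of [7] with one test pull. If it is run on $F_b$ with $b>0$ and $q=w/L$, its reward per step tends to $b$ as $L\to\infty$. Since $b$ can be arbitrarily small, an optimal algorithm need not keep any constant fraction of its reward.

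## 5 A bandit algorithm for improved arms

The first-click rule fails because one click buys an unlimited number of pulls. Our algorithm follows an optimal deadline rule, but lets each click extend the deadline by at most about $1/\lambda$ pulls, where $\lambda$ is the reward per step it aims for. Every click then pays, on average, for the pulls it causes.

For $\lambda\in(0,1]$, let $m=\lfloor1/\lambda\rfloor$. Let $\xi_1,\xi_2,\dots$ be independent random variables with values in $\{m,m+1\}$ and mean $1/\lambda$. The *capped* version of a deadline rule $d$ has deadlines $c_0=d_0$ and

$$c_j=\min(d_j,\ c_{j-1}+\xi_j)=\min_{i\le j}\,(d_i+\xi_{i+1}+\dots+\xi_j).\tag{4}$$

Probabilities involving $\tau_c$, and the function $N_c$, are averaged over the $\xi_j$.

---
**Algorithm** CAPPED

```
input: Distribution F with V(F) > 0, expected lifetime L
λ ← κ·V(F)
d ← optimal deadline rule for F at price V(F)            [Lemma 1]
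while we keep playing
    i ← new arm;  n ← 0;  j ← 0;  c ← d_0
    while n < c and arm i is alive
        Pull arm i;  n ← n + 1
        if the pull was a click                [Extend the deadline]
            j ← j + 1;  ξ ← 1/λ, randomly rounded
            c ← min(d_j, c + ξ)
        end if
    end while
end while
```
---

We analyze CAPPED against a *monotone adversary*. Arms are drawn from $F$, but the adversary may change any reward from 0 to 1 before the algorithm sees and collects it. The adversary knows all payoffs, rewards and lifetimes in advance. It does not know the values $\xi$ that have not yet been drawn. By coupling, every improvement $F'\succeq F$ is a special case.

**Theorem 5.** *Against every monotone adversary, the average reward of CAPPED over the first $t$ steps has lower limit at least $\kappa V(F)$ almost surely. In particular, $V(F')\ge\kappa V(F)$ for all $L$ and all $F'\succeq F$.*

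The proof has two parts. Capping makes extra clicks harmless, and it discards good arms only with bounded probability.

### 5.1 Extra clicks are harmless

Fix one arm's reward sequence, its value of $\ell$, and a deterministic strategy for the adversary. Run the capped rule twice with the same $\xi_1,\xi_2,\dots$, once on the original rewards and once on the altered rewards. Let $W$ and $W'$ be the two surpluses at price $\lambda$.

**Lemma 6.** *$W'\ge W+M$, where $E[M]=0$ and $E[M^2]\le\ell$.*

*Proof.* Let the two runs make $T$ and $T'$ pulls and collect $K$ and $K'$ clicks. They have the same deadlines, so $T'\ge T$ and $K'\ge K$. If $T=\ell$, then $T'=\ell$ and $W'\ge W$. Otherwise $T=c_K$ and $T'\le c_{K'}$, so by (4),

$$W'-W\ge(K'-K)-\lambda(c_{K'}-c_K)\ge\sum_{j=K+1}^{K'}(1-\lambda\xi_j).$$

In both cases $W'\ge W+M$, where

$$M=\sum_{j=1}^{\ell}\mathbf 1\{T<\ell,\ K<j\le K'\}\,(1-\lambda\xi_j).$$

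Neither run uses $\xi_j$ before its $j$-th click, and the adversary does not see $\xi_j$ before the $j$-th click of the altered run. So the $j$-th indicator is determined by $\xi_1,\dots,\xi_{j-1}$. The terms of $M$ are therefore martingale differences, each of absolute value at most 1. $\square$

### 5.2 Good arms survive the cap

The cap may bind at many different deadlines, and each gives a good arm another chance of being dropped. The next lemma shows that all of these chances together cost a single factor, which does not depend on $d$.

**Lemma 7.** *Let $\mu>\lambda$, and define $\gamma>0$ by $\gamma/(1-e^{-\gamma})=\mu/\lambda$. For every deadline rule $d$ and every $n$,*

$$\Pr\nolimits_\mu(\tau_c>n)\ge(1-e^{-\gamma})\Pr\nolimits_\mu(\tau_d>n).$$

*Proof.* Let $A_j$ be the time of click number $j+1$. The gaps $g_j=A_j-A_{j-1}$, for $j\ge1$, are i.i.d. with mean $1/\mu<1/\lambda$. Define

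$$D_j=\sup_{i\ge j}\ \sum_{u=j+1}^{i}(g_u-\xi_u).$$

The $D_j$ are almost surely finite nonnegative integers with a common distribution. Each $D_j$ depends only on $(g_u,\xi_u)_{u>j}$, and

$$D_{j-1}=(g_j+D_j-\xi_j)^+.\tag{5}$$

Below, $g$, $\xi$ and $D$ are independent copies of $g_1$, $\xi_1$ and $D_0$.

*Step 1: $\Pr(D=0)\ge1-e^{-\gamma}$.* Cut the pulls after time $A_0$ into consecutive blocks of lengths $\xi_1,\xi_2,\dots$, and let $B_i$ be the number of clicks in block $i$. Then $D_0=0$ if and only if $B_1+\dots+B_i\ge i$ for all $i$. This is the event that a Galton–Watson process with i.i.d. offspring counts $B_i$, explored one individual at a time, survives. With $y=\mu(1-s)$, its offspring generating function satisfies

$$f(s)=(1-y)^m\big(1-(1/\lambda-m)y\big)\le e^{-y/\lambda}.$$

At $s=e^{-\gamma}$ we have $y/\lambda=\gamma$, so $f(s)\le s$. The extinction probability is the limit of the iterates of $f$ starting from 0, and is therefore at most $e^{-\gamma}$.

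*Step 2: a sufficient condition for survival.* If $d_0>n$, both probabilities in the lemma equal 1. Otherwise let $J$ be the largest index with $d_J\le n$. Then $\tau_d>n$ if and only if $A_i\le d_i$ for all $i\le J$. We claim that

$$A_i+D_i\le d_i\ \text{ for all } i\le J\quad\Longrightarrow\quad\tau_c>n.\tag{6}$$

Suppose that $c_j\le n$. By (4), $c_j=d_i+\xi_{i+1}+\dots+\xi_j$ for some $i\le\min(j,J)$. Hence

$$A_j\le A_i+D_i+\xi_{i+1}+\dots+\xi_j\le c_j.$$

So every capped deadline up to time $n$ is met, which proves (6).

*Step 3: the comparison.* For $0\le j\le J$ and integers $t,x$, start the click times at $A_j=t$ and put

$$h_j(t)=\Pr(A_i\le d_i\text{ for } j\le i\le J),$$

$$H_j(t,x)=\Pr(D_j\le x,\text{ and }A_i+D_i\le d_i\text{ for } j\le i\le J).$$

The function $h_j$ is nonincreasing. We prove by downward induction on $j$ that

$$H_j(t,x)\ge E\big[h_j(t+D);\ D\le x\big]\quad\text{for all }t,x.\tag{7}$$

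For $j=J$ this is an equality. Assume it holds for $j$, and consider $j-1$. Neither side changes if $x$ is replaced by $\min(x,d_{j-1}-t)$, and both sides vanish if $x<0$. So we may assume that $0\le x\le d_{j-1}-t$.

The constraint with $i=j-1$ is now implied by $D_{j-1}\le x$. By (5), the latter is equivalent to $D_j\le x+\xi_j-g_j$. Write $Z=g+D$. Conditioning on $(g_j,\xi_j)$ and using the induction hypothesis gives

$$H_{j-1}(t,x)=E\big[H_j(t+g,\ x+\xi-g)\big]\ge E\big[h_j(t+Z);\ Z\le x+\xi\big].$$

On the event $D\le x$ we have $t+D\le d_{j-1}$, so

$$E\big[h_{j-1}(t+D);\ D\le x\big]=E\big[h_j(t+Z);\ D\le x\big].$$

It remains to compare the integrals of $h_j(t+Z)$ over $\mathcal E_1=\{Z\le x+\xi\}$ and $\mathcal E_2=\{D\le x\}$. By (5), $(Z-\xi)^+$ has the distribution of $D$, so these events are equally likely. Because $\xi\in\{m,m+1\}$, we have $Z\le x+m+1$ on $\mathcal E_1$ and $Z\ge x+m+1$ off $\mathcal E_1$. Thus $h_j(t+Z)$ is at least $h_j(t+x+m+1)$ on $\mathcal E_1\setminus\mathcal E_2$, and at most that value on $\mathcal E_2\setminus\mathcal E_1$. These two differences have equal probability, which proves (7).

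Finally, use (6) and then (7) with $j=0$ and $x=0$:

$$\Pr(\tau_c>n)\ge E[H_0(A_0,0)]\ge\Pr(D=0)\,E[h_0(A_0)]=\Pr(D=0)\Pr(\tau_d>n).$$

Step 1 completes the proof. $\square$

### 5.3 The guarantee

The two lemmas combine into an inequality that holds at every price. We use it again in Section 6.

**Lemma 8.** *Let $v\in(0,1]$ and $\lambda=\kappa v$, and let $c$ be the capped version of a deadline rule $d$. Then*

$$(\mu-\lambda)N_c(\mu)\ge\kappa\,(\mu-v)N_d(\mu)\quad\text{for all }\mu\in[0,1].\tag{8}$$

*If $d$ is optimal for $F$ at price $v$, then under every $F'\succeq F$ the capped rule has expected surplus at least $\kappa G_F(v)$ at price $\lambda$. In particular, $G_{F'}(\kappa v)\ge\kappa G_F(v)$.*

*Proof.* The right side of (8) is $(\kappa\mu-\lambda)N_d(\mu)$. If $\mu\le\lambda$, then (8) follows from $N_c\le N_d$ and $\kappa\le1$.

If $\mu>\lambda$, Lemma 7 gives $N_c(\mu)\ge(1-e^{-\gamma})N_d(\mu)$. Since $\mu(1-e^{-\gamma})=\lambda\gamma$,

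$$(\mu-\lambda)(1-e^{-\gamma})+\lambda=\lambda(\gamma+e^{-\gamma})=\mu\,(1-e^{-\gamma})\Big(1+\frac{e^{-\gamma}}{\gamma}\Big)\ge\kappa\mu.$$

This proves (8). For the second statement, integrate (8) against $F$. Then couple the rewards under $F$ and $F'$ so that the latter are never smaller, and apply Lemma 6. $\square$

*Proof of Theorem 5.* Let $W_i$, $W_i'$, $M_i$ and $\ell_i$ be the quantities of Lemma 6 for the $i$-th arm played. The $W_i$ do not depend on the adversary. They are i.i.d. and integrable, and by (8) their mean is at least $\kappa G_F(V(F))=0$.

Condition on all payoffs, original rewards and lifetimes, on the adversary's coins, and on the values $\xi$ of earlier arms. Lemma 6 then shows that the $M_i$ are martingale differences with $E[M_i^2]\le L$. By the strong laws for i.i.d. variables and for martingales,

$$\liminf_{n\to\infty}\frac1n\sum_{i\le n}W_i'\ge0\quad\text{almost surely.}$$

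Suppose that $n$ arms have been finished by step $t$. Then $n\le t$, and $n\to\infty$ as $t\to\infty$. The total reward minus $\lambda t$ is at least $\sum_{i\le n}W_i'-\ell_{n+1}$, and $\ell_{n+1}/n\to0$ almost surely. This proves the first claim. The second follows by Fatou's lemma, and is trivial when $V(F)=0$. $\square$

## 6 Finitely many arms

We now drop the assumption that an untried arm is always available.

**Discounted bandits.** Consider $k$ immortal Bernoulli arms with independent priors $F_1,\dots,F_k$. Let $U(F_1,\dots,F_k)$ be $1-\beta$ times the optimal expected $\beta$-discounted reward. Comparing the initial Gittins indices does not suffice to compare values, since the posteriors need not remain ordered. Lemma 8 does suffice.

**Theorem 9.** *If $F_i'\succeq F_i$ for all $i$, then $U(F_1',\dots,F_k')\ge\kappa\,U(F_1,\dots,F_k)$. No larger constant is valid for all $k$ and $\beta$.*

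*Proof.* Scale all rewards by $1-\beta=p$. Let $\phi_i(y)$ be the optimal value of playing arm $i$ alone, with the option of retiring at any time for a lump sum $y$. Whittle's formula [18] states that, for independent arms whose total discounted reward lies in $[0,1]$,

$$U=1-\int_0^1\prod_{i=1}^k\frac{d\phi_i}{dy}(y)\,dy.$$

Retiring for $y$ is the same as receiving $py$ in every remaining step, so $\phi_i(y)=y+p\,G_{F_i}(y)^+$. This function is convex, has slope in $[0,1]$, and equals $y$ for $y\ge1$. Its right derivative on $[0,\infty)$ is therefore the distribution function of a random variable $Y_i\in[0,1]$. Taking the $Y_i$ independent, we have

$$U=E\big[\max_iY_i\big],\qquad E[(Y_i-y)^+]=p\,G_{F_i}(y)^+\quad(y\ge0).$$

Define $Y_i'$ in the same way from $F_i'$. Lemma 8 with $v=y/\kappa$ gives

$$E[(Y_i'-y)^+]\ge E[(\kappa Y_i-y)^+]$$

for $0<y\le\kappa$. This extends to $y=0$ by continuity, and it is trivial for $y>\kappa$. Now $\max(Y,y)=y+(Y-y)^+$. So, conditioning on the other variables, we can replace each $\kappa Y_i$ in turn by $Y_i'$ without decreasing the expected maximum. This proves the inequality.

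If all $k$ priors equal $F$, then as $k\to\infty$, $U$ tends to the essential supremum of $Y_1$, which is $V(F)$. Theorem 2 now shows that $\kappa$ cannot be increased. $\square$

**A finite pool of mortal arms.** The simulations in [7] use $k$ arms under timed death, with each dead arm replaced by a new one. Let $V_k(F)$ be the optimal long-run reward per step in this model. The problem is restless, and the bound we obtain is not known to be sharp.

**Theorem 10.** *If $F'\succeq F$, then $V_k(F')\ge\kappa\max\big\{\tfrac12,\tfrac{k}{k+L}\big\}\,V_k(F)$.*

*Proof.* We may assume that $V(F)>0$. Let $v\in(0,V(F))$ solve $v=kp\,G_F(v)$.

In $t$ steps, the expected number of arms that are ever present is at most $k+kpt$. Lemma 1(b) at price $v$ gives $V_k(F)\le v+kp\,G_F(v)=2v$. At price $V(F)$ it gives $V_k(F)\le V(F)$. Also $G_F(v)\ge V(F)-v$, because $N_\tau\ge1$, and so $v\ge\frac{k}{k+L}V(F)$. It therefore suffices to earn $\lambda=\kappa v$ per step under $F'$.

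Take the capped rule of Lemma 8 for this $v$. Whenever no run of the rule is in progress, start one on an arm that has just been born. If there is no such arm, pull any arm and count the step as idle, with reward zero.

When a run ends, the probability that no arm has just been born is at most $\beta^{k-1}$. Each idle step ends in a birth with probability $1-\beta^k\ge kp\beta^{k-1}$. So the expected number of idle steps after a run is at most $1/(kp)$. A run and the idle steps following it form a renewal cycle. Its expected surplus at price $\lambda$ is at least $\kappa G_F(v)-\lambda/(kp)=0$, and the renewal reward theorem completes the proof. $\square$

## 7 Conclusions

Better arms can lower the optimal reward of a mortal bandit, and the worst possible ratio is exactly $\kappa\approx0.8599$. Limiting the number of pulls that each click can buy achieves this ratio with no knowledge of the improvement. A broker who has only a stochastic lower bound on the payoff distribution can thus secure about 86% of the reward that the bound promises.

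The restriction to click feedback matters. Let a fraction $1/L$ of the arms pay 1 with probability $a$ and $\epsilon$ otherwise, and let the rest pay 0. One pull then identifies a good arm. Raising the other arms' reward from 0 to $\epsilon$ removes this signal. As $L\to\infty$ and $\epsilon\to0$, the optimum falls from $a/2$ to $a^2/(1+a)$, so no constant works for general bounded rewards.

We have not determined the best constant for finite pools of mortal arms, or for $k$-armed bandits with a finite horizon.

## Footnotes

¹ In the budgeted model of [7], budgets are announced in advance, although the algorithms given there do not use them. We keep them hidden.
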